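# The Price of Low Risk in Watermarking Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased watermark preserves the output distribution of a large language model (LLM) on average over a secret key. A deployed model runs with a single key, and that key may lower quality. Mao et al. (2024) called this *risk* and reduced it for the probability of one token. We determine what it costs to control risk for every key, for whole responses, and for an arbitrary class of quality scores. At type I error $\alpha$, keeping every expected score within $r$ of its unwatermarked value takes $\ln(1/\alpha)+\ln D$ nats of min-entropy, where $D$ is a fat-shattering dimension at a scale set by $r$. The upper and lower bounds agree up to an additive constant and an arbitrarily small change of scale. In particular, the risk for $d$ scores can be made exactly zero for about $\ln d$ extra nats. The upper bound comes from a method that converts any unbiased watermark into a low-risk one and inherits its robustness. For zero risk we also give a closed-form extension of Gumbel-max sampling. On every output distribution, its type II error is within a factor of 8 of the optimum for worst-case scores.

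**Table 1: Quality guarantees for a fixed key.**

| Method | Unbiased | Quantity controlled | Keys covered | Can it be zero? |
|---|---|---|---|---|
| Mao et al. (2024) | Per token | Probability of one token | Variance over keys | No |
| Christ et al. (2023) | Computationally | Efficient tests without the key | Almost all | Negligible |
| Gloaguen et al. (2026), hard PPL | Not imposed | Per-token log-likelihood loss | All | Yes |
| Kim et al. (2026) | Not imposed | Per-token $f$-divergence | All | Only with no signal |
| This work | Per response | Any score class of finite dimension $D_r$ | All | Yes |

## 1 Introduction

A watermark identifies LLM-generated text by correlating it with a secret key (Aaronson, 2022; Kirchenbauer et al., 2023). Unbiased watermarks do this without changing the key-averaged output distribution (Hu et al., 2023; Kuditipudi et al., 2023). Mao et al. (2024) observed that this does not protect quality in low-entropy tasks such as code generation, because a particular key can suppress the correct answer. Their STA-1 method has lower risk than three earlier watermarks when one token dominates and the others are equally likely.

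Their work leaves open how low the risk can be and what must be paid for it. To answer this, we ask for four properties.

**Unbiased**: Averaged over keys, the whole response has the model's distribution.

**Low-risk**: Under every key, every score in a given class has nearly, or exactly, its unwatermarked expectation.

**Black-box**: The detector needs no model, prompt or scores.

**Guarantee**: Both detection errors have explicit bounds.

Some price is unavoidable. If a key changes no statistic of the text, there is nothing to detect. We show that the price is entropy, and that its amount is the logarithm of one combinatorial parameter of the score class.

**The contributions are as follows.**

1. We propose Sampling Then Balancing (STB), which makes any unbiased watermark low-risk for every key. It uses the model and the watermark only as samplers. It remains exactly unbiased and inherits robustness to edits (Theorems 1 and 2).

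2. We determine the entropy needed for risk $r$, for every score class (Theorem 3). The lower bound also covers biased watermarks and detectors that know the model.

3. We propose Hedging Then Sampling (HTS), an explicit unbiased sampler with zero risk that works with the usual Gumbel-max and green-list detectors (Theorem 4). It shows that, for every distribution, the optimal type II error under zero risk for $d$ worst-case scores is of the order of the mass of the $d/\alpha$ most likely responses (Theorem 5).

## 2 Preliminary

**Notations.** A *task* consists of a distribution $P$ on a finite set $\mathcal X$ of responses and a map $\varphi:\mathcal X\to\mathcal Y$. The *outcome* $\varphi(x)$ records what matters about $x$, such as its test results, its reward, or the text itself.

A *score class* $\mathcal U$ is a nonempty set of real functions on $\mathcal Y$ with $\sup_{u\in\mathcal U}|u(y)|<\infty$ for each $y$. For a finitely supported signed measure $\nu$ on $\mathcal Y$, put
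$$\|\nu\|_{\mathcal U}=\sup_{u\in\mathcal U}\Big|\sum_y\nu(y)u(y)\Big|.$$
We apply scores and this seminorm to $\mathcal X$ through $\varphi$. Total variation distance is $\mathrm{TV}$, and $\delta_x$ is a point mass. The min-entropy of $P$ is $-\ln\max_xP(x)$.

A watermark has a random key $k$, an output distribution $P_k$ on $\mathcal X$, and a detector $\mathrm{Det}(k,x)\in\{0,1\}$. Any coins of the detector are included in $k$. The watermark is *black-box* if the key distribution and the detector do not depend on the task.

The type I error is at most $\alpha$ if $\Pr_k[\mathrm{Det}(k,x)=1]\le\alpha$ for every text $x$. An *attack* $\mathcal A$ is a randomized map on texts with no access to the key. The type II error under $\mathcal A$ is $\Pr[\mathrm{Det}(k,\mathcal A(X))=0]$, where $X\sim P_k$. If no attack is named, $\mathcal A$ is the identity.

**Definition 1 (Unbiased watermark).** A watermark is unbiased if $\mathbb E_kP_k=P$.

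**Definition 2 (Risk).** The risk of a watermark is $\sup_k\|P_k-P\|_{\mathcal U}$.

Mao et al. (2024) use the variance over keys of one expected score. Risk $r$ bounds this variance by $r^2$ for every score in $\mathcal U$.

**Definition 3 (Risk dimension).** For $r\ge0$, a finite set of outcomes is *$r$-separated* if all distinct distributions $\mu,\mu'$ on it satisfy
$$\|\mu-\mu'\|_{\mathcal U}>r\,\mathrm{TV}(\mu,\mu').$$
The risk dimension $D_r$ is the supremum of the sizes of $r$-separated sets.

By duality, $D_r$ is the fat-shattering dimension (Kearns and Schapire, 1994), with gap larger than $r$, of the symmetric convex hull of $\mathcal U$ plus constants. Our proofs use only Definition 3. For $d$ scores, a set is $0$-separated exactly when its vectors $(1,u_1(y),\dots,u_d(y))$ are linearly independent, so $D_0\le d+1$.

## 3 Method: Balancing and Hedging

We first present STB and use it to determine the price of low risk. We then present HTS, which gives sharper bounds at zero risk.

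### 3.1 Sampling Then Balancing (STB)

Unwatermarked samples have the right expected scores under every key, but they cannot be detected. STB exchanges them for a weighted set of watermarked samples with the same average scores. An arbitrary exchange would introduce bias. STB avoids this by planning the exchange for three groups at once, without knowing which group is unwatermarked.

**Algorithm 1: STB Text Generation**

**Input:** A task, a tolerance $r$, a base watermark $W$, and a key $k=(k_1,\dots,k_{2n})$ of independent keys for $W$. The slots $1,\dots,3n$ are split into fixed groups $S_1,S_2,S_3$ of size $n$.

1. Draw $R$ uniformly from $\{1,2,3\}$.
2. Fill $S_R$ with independent samples from $P$. Fill the other slots with independent runs of $W$ under $k_1,\dots,k_{2n}$. Call the responses $X_1,\dots,X_{3n}$.
3. By a fixed rule that sees only these responses, find $\rho_{ji}\ge0$ minimizing $\sum_{j}\sum_{i\in S_j}\rho_{ji}$ subject to
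$$\sum_{j=1}^3\rho_{ji}=1,\qquad \sum_{i=1}^{3n}\rho_{ji}=n,\qquad \Big\|\sum_{i=1}^{3n}\rho_{ji}\delta_{X_i}-\sum_{i\in S_j}\delta_{X_i}\Big\|_{\mathcal U}\le rn. \tag{1}$$
The first constraint holds for every $i$, and the other two for every $j$.
4. Draw a slot $I$ with $\Pr[I=i]=\rho_{Ri}/n$.

**Output:** The response $X_I$.

The detector flags a text if the base detector flags it under any of the $2n$ keys. The program is always feasible, since $\rho_{ji}=\mathbf 1\{i\in S_j\}$ satisfies (1). For $d$ scores it is a linear program with $9n$ variables and $O(n+d)$ constraints.

**Theorem 1.** *STB has risk at most $r$. If $W$ is unbiased, then STB is unbiased.*

*Proof. See Appendix B.1.*

The risk bound assumes nothing about the keys. It therefore holds with an imperfect hash function, and for prompts chosen by someone who knows the key.

#### 3.1.1 Statistical Test Guarantees

The objective in Step 3 is proportional to the probability of returning an unwatermarked sample. The next theorem shows that this probability is small once $n$ is large compared with the risk dimension.

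**Theorem 2.** *Let $D=D_r<\infty$ and $n\ge D$. Let $W$ be unbiased, with type I error $\alpha_0$ and type II error $\beta_0$ under an attack $\mathcal A$. Then STB has type I error at most $2n\alpha_0$. Its type II error under $\mathcal A$ is at most*
$$\beta_0+\frac{4D}{n}\log_2^2\frac{3en}{D}. \tag{2}$$

*Proof. See Appendix B.2.*

The added term depends on neither the task nor the attack. It is at most $\varepsilon$ for some $n=O(D\varepsilon^{-1}\log^2(2/\varepsilon))$.

**Remark 1.** The edit-robust watermark of Kuditipudi et al. (2023) has the highest risk in the comparison of Mao et al. (2024). Theorems 1 and 2 turn it into a watermark with zero risk for any $d$ scores. Its robustness guarantees carry over with the losses stated in Theorem 2.

#### 3.1.2 The Price of Low Risk

Let $H^*(r,\alpha,\beta)$ be the infimum of all $h$ with the following property. Some unbiased black-box watermark with type I error at most $\alpha$ has type II error at most $\beta$ and risk at most $r$ on every task of min-entropy at least $h$. Our main result determines this threshold.

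**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every score class. Let $r\ge0$ and $0<\alpha\le\eta<\min(\beta,1-\beta)$, and put*
$$r_-=\frac{r}{1-\beta+\eta},\qquad r_+=\frac{r}{1-\beta-\eta}.$$
*Then*
$$\ln\frac{D_{r_+}}{\alpha}-\ln\frac2\eta\;\le\;H^*(r,\alpha,\beta)\;\le\;\ln\frac{D_{r_-}}{\alpha}+3\ln\frac1\eta+C. \tag{3}$$
*When $D_{r_-}$ is finite, the upper bound is attained with $\mathrm{poly}(D_{r_-}/(\alpha\eta))$ samples from the model. The lower bound holds even for biased watermarks, for detectors that know the task, and with $\mathbb E_k$ in place of $\sup_k$ in Definition 2.*

*Proof. See Appendix B.3.*

Detection alone costs $\ln(1/\alpha)$ nats, and low risk adds $\ln D_{r/(1-\beta)}$, up to the slack $\eta$. At $r=0$ the two dimensions in (3) coincide. For fixed $\beta$ and small $\alpha$, this gives
$$H^*(0,\alpha,\beta)=\ln(D_0/\alpha)+O(1).$$
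If $D_{r_+}=\infty$, no amount of entropy suffices.

### 3.2 Hedging Then Sampling (HTS)

For finitely many scores and $r=0$, one key is enough. Let $p$ be a distribution on responses or on next tokens, and restrict all functions to its support. Let $D$ be the dimension of the span of the scores and the constant function. Choose $f:\mathrm{supp}(p)\to\mathbb R^{D-1}$ whose coordinates are a basis for the span of the centered scores $u-\mathbb E_pu$.

The key consists of independent $\mathrm{Exp}(1)$ variables $\xi_x$. The Gumbel-max watermark (Aaronson, 2022) outputs the minimizer of $\xi_x/p_x$. HTS first subtracts a random combination of the scores.

**Algorithm 2: HTS Generation**

**Input:** $p$, $f$ and a key $\xi$.

1. For $\theta\in\mathbb R^{D-1}$, define $\Phi_\xi(\theta)=\min_x\{\xi_x/p_x-\langle\theta,f(x)\rangle\}$.
2. Draw $\theta$ with density proportional to $\exp\Phi_\xi(\theta)$.
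3. Let $X$ attain the minimum at this $\theta$, breaking ties in a fixed order.

**Output:** $X$.

The density in Step 2 is log-concave. For one score it is piecewise exponential on the line and can be sampled exactly. For $D=1$, HTS is Gumbel-max sampling.

**Theorem 4.** *HTS is unbiased and has zero risk. The numbers $\tau_x=\mathbb E[\xi_x\mid X=x]$ satisfy*
$$0\le\tau_x\le1,\qquad\sum_x\tau_x=\mathbb E\Big[\frac{\xi_X}{p_X}\Big]=D. \tag{4}$$

*Proof. See Appendix B.4.*

Since $\Pr[\xi_x\le t]\le t$, the detector can use $\xi_X$ as a p-value. By (4) and Jensen's inequality,
$$\mathbb E[-\ln\xi_X]\ge H(p)-\ln D,$$
where $H$ is Shannon entropy. Thus the price $\ln D$ appears here with no additive constant.

To bound the type II error, let
$$\mathrm{Top}_p(t)=\max\Big\{\sum_xp_xv_x:\ 0\le v_x\le1,\ \sum_xv_x\le t\Big\}.$$
This is the mass of the $t$ most likely outputs, interpolated linearly. It is nondecreasing and concave, and vanishes at $0$. For $\gamma\in(0,1)$, put $a=-\ln(1-\gamma)$ and call $x$ *green* if $\xi_x\le a$. Flagging green outputs is a black-box test with type I error $\gamma$.

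**Theorem 5.** *Fix any distribution $p$ and any $d\ge1$.*

*(a) For any $d$ scores, HTS satisfies*
$$\Pr[X\text{ is not green}]\le(1-\gamma)\,\mathrm{Top}_p\Big(\frac{d+1}{2a(1-\gamma)}\Big)\le\mathrm{Top}_p\Big(\frac{d+1}{2\gamma}\Big).$$

*(b) If $\gamma\le1/2$, there are $d$ scores with values in $\{0,1\}$ such that every zero-risk watermark with type I error at most $\gamma$ has type II error at least*
$$\frac12\,\mathrm{Top}_p\Big(d\Big\lfloor\frac1{2\gamma}\Big\rfloor\Big)\ge\frac18\,\mathrm{Top}_p\Big(\frac{d+1}{2\gamma}\Big).$$
*This includes biased watermarks and detectors that know $p$.*

*Proof. See Appendix B.5.*

**Remark 2.** At $r=0$, the factor $2n$ in Theorem 2 is optimal up to $O(\log^2(2/\varepsilon))$. Suppose a conversion achieves zero risk for any $d$ scores, multiplies the type I error by at most an integer $M$, and adds at most $\varepsilon<1/2$ to the type II error. Let $P$ be uniform on $2M$ responses. Take the base watermark whose key is a uniform response, which it outputs and flags. Its errors are $1/(2M)$ and $0$. Part (b) with $\gamma=1/2$ gives $M\ge d/(4\varepsilon)$.

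HTS can also run token by token. Consider responses of length $T$ and $d$ scores of the whole response. At step $t$, apply HTS to the next-token distribution $p^t$ with the token scores $x\mapsto\mathbb E_P[u\mid x^{1:t-1},x^t=x]$. Take $\gamma=1/2$, and let $|S|_G$ count the green tokens. The usual test statistic is $z=(2|S|_G-T)/\sqrt T$.

**Corollary 1.** *This watermark has zero risk for the whole response, even if token keys are reused. If the steps use independent keys, it is also unbiased. In that case, let $G_t=1-\mathrm{Top}_{p^t}(1.5(d+1))$. For all constants $G^*,\tilde z$ with $G^*\sqrt T>\tilde z$,*
$$\Pr\Big[z\le\tilde z\ \text{ and }\ \frac1T\sum_tG_t\ge G^*\Big]\le\exp\Big(-\frac{(G^*\sqrt T-\tilde z)^2}{2}\Big).$$

*Proof. See Appendix B.6.*

The quantity $G_t$ plays the role that the Gini index plays for STA-1.

## 4 Examples

### 4.1 Score Classes

Table 2 evaluates the price in Theorem 3. The calculations are in Appendix B.7.

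**Table 2: Entropy needed beyond $\ln(1/\alpha)$, up to an additive constant for fixed $\beta$.**

| Score class | Risk dimension | Extra nats |
|---|---|---|
| $d$ real scores, $r=0$ | $D_0\le d+1$ | at most $\ln(d+1)$ |
| All thresholds of one real reward | $D_r=\lceil1/r\rceil$ | $\ln\lceil 1/r\rceil$ |
| $L$ scores with values in $[0,1]$ | $D_r\le1+4r^{-2}\ln(2L)$ | at most $\ln(1+r^{-2}\ln(2L))$ |
| All events on $s$ of $T$ positions, vocabulary size $V$, $r=0$ | $D_0\le(TV)^s$ | at most $s\ln(TV)$ |

By the last row, a detectable watermark can reproduce every $s$-token marginal of the model exactly under every key, once the min-entropy exceeds $s\ln(TV)+\ln(1/\alpha)+O(1)$.

### 4.2 The Low-Entropy Protocol

In the protocol of Mao et al. (2024), one token has probability $p_{max}$ and the others are equally likely. Take $p_{max}=0.8$, a vocabulary of 32,000 tokens, and $\gamma=1/2$. STA-1 emits a green token with probability about $0.5900$. It moves $p_{max}$ to about $0.72$ or $0.88$, depending on the key.

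By Theorem 5(a), HTS emits a green token with probability at least $0.5906$ while protecting any 2,000 token scores. It therefore matches the strength of STA-1 and leaves $p_{max}$ and 1,999 other expectations unchanged under every key.

## 5 Related Work

The closest works are Mao et al. (2024), who posed the problem of risk, and Gloaguen et al. (2026) and Kim et al. (2026), who constrain each key separately. Huang et al. (2023) and He et al. (2024) find optimal detection errors without a risk constraint. Appendix A compares these results with ours.

Several tools come from elsewhere. Matching auxiliary totals while keeping selection probabilities fixed is the idea of balanced sampling (Deville and Tillé, 2004). Lemma 1 is due to Alon et al. (2021), and Lemma 2 uses symmetrization in the style of Vapnik and Chervonenkis (1971). The base watermark in Theorem 3 follows Bahri and Wieting (2024). The draw of $\theta$ in HTS comes from a flat-prior posterior in a location model (Pitman, 1939), and (4) is analogous to the degrees-of-freedom identity of Stein (1981).

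## 6 Conclusions

The risk of an unbiased watermark can be controlled for every key, and it can be removed entirely for finitely many scores. The required entropy grows with the logarithm of the risk dimension. STB attains this price and applies to any unbiased watermark. HTS attains zero risk with one key and a standard detector.

## 7 Limitations

First, the generator must be able to evaluate the scores, and for an infinite class it must be able to solve (1). Token-level HTS needs conditional expected scores, which in practice must be estimated. Second, STB generates $3n$ responses per output. Our constants are large: for $D=2$, bound (2) needs $n\approx2\times10^4$ to make the added error $0.1$. We report no experiments. Third, the lower bounds are worst-case over tasks or scores. For $r>0$ they concern the largest deviation in the class, which can exceed the standard deviation of each single score. Finally, unbiasedness concerns one response, and it and the detection bounds assume ideal random keys.

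## A Research Gap Summary

Mao et al. (2024) compare four samplers on one token and one score. Choosing at random among $M$ independent keys divides their variance by $M$, but it does not reach zero or improve the worst key. Sander et al. (2026) trade detection against the entropy that the key removes, which measures diversity and does not single out quality scores.

Undetectable watermarks (Christ et al., 2023) protect against all efficient tests that lack the key. Their guarantee is computational, allows exceptional keys, and needs entropy that grows with the security parameter. Our risk bounds are unconditional and cover every key, but only for the specified class.

Gloaguen et al. (2026) distinguish constraints on each key from constraints on the key average. They note that the earlier schemes they analyze use only one kind. Their hard-PPL method controls one token score for each key and does not impose unbiasedness. Kim et al. (2026) bound a per-token divergence for each key and show that a zero budget leaves no signal.

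To our knowledge, no earlier work combines exact unbiasedness with every-key control of an arbitrary score class, or determines the entropy that this requires.

## B Proofs

We use the following standard facts.

- **Exponential race.** For independent $\mathrm{Exp}(1)$ variables $\xi_x$, the minimizer $X$ of $\xi_x/p_x$ has law $p$. The minimum is $\mathrm{Exp}(1)$ and independent of $X$, so $\mathbb E\xi_X=\sum_xp_x^2$.
- **Minimax (Sion, 1958).** Let $F$ be affine in each argument on a product of convex subsets of Euclidean spaces, the first of them compact. Then $\min\sup F=\sup\min F$.
- **Marginals (Prékopa, 1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Azuma–Hoeffding.** If each of $T$ martingale differences conditionally lies in an interval of length one, their sum is at most $-b$ with probability at most $\exp(-2b^2/T)$, for $b>0$.

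### B.1 Proof of Theorem 1

Write $\mathbf X=(X_1,\dots,X_{3n})$. Fix a key and $u\in\mathcal U$. The last constraint in (1) gives
$$\Big|\mathbb E[u(X_I)\mid\mathbf X,R]-\frac1n\sum_{i\in S_R}u(X_i)\Big|\le r.$$
The samples in $S_R$ have law $P$ under every key. Taking expectations gives $|\mathbb E_{P_k}u-\mathbb E_Pu|\le r$.

Now let the key be random and $W$ unbiased. Given any value of $R$, the responses are independent with law $P$. Hence $R$ is independent of $\mathbf X$. Since $\rho$ depends only on $\mathbf X$,
$$\Pr[I=i\mid\mathbf X]=\frac13\sum_j\frac{\rho_{ji}}n=\frac1{3n}.$$
Thus $I$ is independent of $\mathbf X$, and $X_I\sim P$. ∎

### B.2 Proof of Theorem 2

A *partial labeling* assigns $0$, $1$ or no label to each point. A family of partial labelings *shatters* a set if it realizes every $0/1$ pattern on that set. We include a proof of the following lemma for completeness.

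**Lemma 1 (Alon et al., 2021).** *Let $\mathcal H$ be a family of partial labelings of $N$ points that shatters no set larger than $D$, where $1\le D\le N$. There is a family $\mathcal C$ of subsets with*
$$\log_2|\mathcal C|\le D\log_2^2(eN/D)$$
*such that, for each labeling in $\mathcal H$, some member of $\mathcal C$ contains all its $1$s and none of its $0$s.*

*Proof.* For every real $L\ge D$,
$$\sum_{j\le L}\binom Nj\le\Big(\frac ND\Big)^L\Big(1+\frac DN\Big)^N\le\Big(\frac{eN}D\Big)^L. \tag{5}$$
Let $\sigma(\mathcal G)$ count the sets shattered by a family $\mathcal G$. It is zero if $\mathcal G$ is empty and at least one otherwise. Let $\mathcal G_{i,b}$ consist of the members that give point $i$ the label $b$.

A set shattered by $\mathcal G_{i,0}$ or $\mathcal G_{i,1}$ omits $i$ and is shattered by $\mathcal G$. If both shatter it, then $\mathcal G$ also shatters its union with $\{i\}$. Hence $\sigma(\mathcal G)\ge\sigma(\mathcal G_{i,0})+\sigma(\mathcal G_{i,1})$.

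Fix $g\in\mathcal H$, start with $\mathcal G=\mathcal H$, and visit the points in order. At point $i$, predict the label $b$ with the larger $\sigma(\mathcal G_{i,b})$, choosing $0$ in a tie. If $g(i)=1-b$, record a mistake, write $1-b$, and replace $\mathcal G$ by $\mathcal G_{i,1-b}$. Otherwise write $b$ and keep $\mathcal G$.

The written labels extend $g$ and are determined by the set of mistakes. The family always contains $g$, and each mistake at least halves $\sigma$. By (5), $\sigma(\mathcal H)\le(eN/D)^D$, so there are at most $L=D\log_2(eN/D)$ mistakes. Applying (5) with this $L$ bounds the number of possible written labelings. ∎

**Lemma 2.** *Let $X_1,\dots,X_{3n}$ be independent with a common law, and let $n\ge D=D_r$. The optimal value $\mathrm{OPT}$ in Step 3 of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{OPT}\le12D\log_2^2(3en/D).$$

*Proof.* **Step 1: duality.** Let $\overline{\mathcal U}$ be the convex hull of $\mathcal U\cup-\mathcal U$. Let $\mathcal K$ be the set of pairs $(\lambda,h)$ with $\lambda\ge0$ and $h(i)=c+\lambda u(X_i)$ for some $c\in\mathbb R$ and $u\in\overline{\mathcal U}$. This set is convex. Write $\ell(i)$ for the group of slot $i$.

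For $\rho\ge0$ satisfying the first constraint in (1), and for $(\lambda_j,h_j)\in\mathcal K$, define
$$F=\sum_i\rho_{\ell(i)i}+\sum_{j=1}^3\Big(\sum_{i\in S_j}h_j(i)-\sum_i\rho_{ji}h_j(i)-rn\lambda_j\Big).$$
The supremum of $F$ over $\mathcal K^3$ equals the objective if the other constraints hold, and is $+\infty$ otherwise. By the minimax theorem, $\mathrm{OPT}=\sup\min_\rho F$. The minimization separates over slots:
$$\min_\rho F=\sum_i\Big(\min\Big\{1,\ h_{\ell(i)}(i)-\max_{j\ne\ell(i)}h_j(i)\Big\}-r\lambda_{\ell(i)}\Big).$$
Put $a_i=h_{\ell(i)}(i)-\max_{j\ne\ell(i)}h_j(i)-r\lambda_{\ell(i)}$. Then
$$\min_\rho F\le\sum_i\min(1,a_i)\le\int_0^1\big(\#\{i:a_i>s\}-\#\{i:a_i<-s\}\big)\,ds. \tag{6}$$

**Step 2: a small family of sets.** For $u\in\overline{\mathcal U}$ and $t\in\mathbb R$, label sample $i$ by $1$ if $u(X_i)>t+r$ and by $0$ if $u(X_i)\le t$. Suppose these partial labelings shatter a set of samples. Their outcomes are then distinct.

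Let $\nu=\mu-\mu'\ne0$ be a difference of distributions on those outcomes. Choose $(u,t)$ giving label $1$ where $\nu>0$ and label $0$ on the other outcomes of the set. Since $\nu$ has total mass zero,
$$\|\nu\|_{\mathcal U}\ge\sum_y\nu(y)(u(y)-t)>r\sum_{\nu(y)>0}\nu(y)=r\,\mathrm{TV}(\mu,\mu').$$
So the outcomes are $r$-separated, and the set has size at most $D$. Lemma 1 with $N=3n$ gives a family $\mathcal C$. Its construction does not use the assignment of samples to groups.

**Step 3: bounding the integrand.** Fix the dual variables and $s\in(0,1)$. For each ordered pair $j\ne j'$, some $C_{jj'}\in\mathcal C$ satisfies
$$\{h_j-h_{j'}>s+r\lambda_j\}\subseteq C_{jj'}\subseteq\{h_j-h_{j'}>s-r\lambda_{j'}\}. \tag{7}$$
To see this, write $h_j-h_{j'}=c+\Lambda u$ with $\Lambda=\lambda_j+\lambda_{j'}$ and $u\in\overline{\mathcal U}$. If $\Lambda>0$, use the labeling with $t=(s-r\lambda_{j'}-c)/\Lambda$. If $\Lambda=0$, the outer sets in (7) are both empty or both full, and we use $u=0$ with $t=0$ or $t=-r-1$.

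Define
$$B_j=\bigcap_{j'\ne j}(C_{jj'}\setminus C_{j'j}).$$
These three sets are disjoint. They lie in a family $\mathcal B$, determined by $\mathcal C$, of size at most $|\mathcal C|^4$. Two implications follow from (7).

- If $i\in S_j$ and $a_i>s$, then $h_j(i)-h_{j'}(i)>s+r\lambda_j$ for both $j'\ne j$. So $i\in C_{jj'}$ and $i\notin C_{j'j}$, which gives $i\in B_j$.
- If $i\in B_j\cap S_{j'}$ with $j'\ne j$, then $a_i\le h_{j'}(i)-h_j(i)-r\lambda_{j'}<-s$.

Put $\Delta_j(B)=|B\cap S_j|-|B\setminus S_j|$. By the two implications and disjointness, the integrand in (6) is at most $\sum_j\Delta_j(B_j)$. Therefore
$$\mathrm{OPT}\le\sum_{j=1}^3\max_{B\in\mathcal B}\Delta_j(B). \tag{8}$$

**Step 4: symmetrization.** Generate the samples as $n$ independent triples. Then assign the members of each triple to the three groups by an independent uniform bijection. This does not change their joint law. Condition on the triples and construct $\mathcal B$ before the assignment.

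For fixed $B$ and $j$, the triples contribute independently to $\Delta_j(B)$. A triple with exactly one member in $B$ contributes $+1$ with probability $1/3$ and $-1$ otherwise. Any other triple contributes at most $0$. Since $\frac13\cdot2+\frac23\cdot\frac12=1$, we get $\mathbb E\,2^{\Delta_j(B)}\le1$. Jensen's inequality now gives
$$\mathbb E\max_{B\in\mathcal B}\Delta_j(B)\le\log_2\sum_{B\in\mathcal B}\mathbb E\,2^{\Delta_j(B)}\le4D\log_2^2(3en/D).$$
Substituting in (8) proves the lemma. ∎

*Proof of Theorem 2.* The type I bound is a union bound over the $2n$ keys. Since $R$ is independent of $\mathbf X$,
$$\Pr[I\in S_R]=\mathbb E\,\mathrm{OPT}/(3n).$$

For one run $(k',X')$ of $W$, let $b(x)=\Pr[\mathrm{Det}(k',\mathcal A(X'))=0\mid X'=x]$. Then $\mathbb E_Pb=\beta_0$. Given $R$, the key–response pairs in the watermarked slots are independent runs of $W$, and are independent of the other slots. The choice of $I$ uses only $R$, $\mathbf X$ and fresh coins.

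Hence, given $(R,\mathbf X,I)$ with $I\notin S_R$, the key of slot $I$ has the law of $k'$ given $X'=X_I$. That key misses the attacked output with probability $b(X_I)$. The type II error is therefore at most $\Pr[I\in S_R]+\mathbb E\,b(X_I)$. Theorem 1 gives $\mathbb E\,b(X_I)=\beta_0$, and Lemma 2 gives (2). ∎

### B.3 Proof of Theorem 3

**Upper bound.** Assume $D=D_{r_-}<\infty$. Since $\log_2^2(3et)=O(\sqrt t)$ for $t\ge1$, there is an absolute constant $C_1\ge1$ such that $n=\lceil C_1D/\eta^2\rceil$ makes the added term in (2) at most $\eta/2$. Put
$$\alpha_0=\frac\alpha{2n},\qquad h=\ln\frac{8n}{\alpha\eta},\qquad L=\lceil e^h\rceil.$$

Define a base watermark whose key gives every text $x$ an independent $\mathrm{Exp}(1)$ variable $\xi_x$. It draws $L$ samples from $P$, forms their empirical distribution $\hat P$, and outputs the minimizer $X$ of $\xi_x/\hat P(x)$. It flags $x$ if $\xi_x\le\alpha_0$, so its type I error is at most $\alpha_0$. It is unbiased because $\mathbb E\hat P=P$.

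If $P$ has min-entropy at least $h$, then
$$\mathbb E\xi_X=\mathbb E\sum_x\hat P(x)^2\le\frac1L+\sum_xP(x)^2\le2e^{-h}.$$
By Markov's inequality, the type II error is at most $2e^{-h}/\alpha_0=\eta/2$.

Apply STB with tolerance $r_-$. By Theorems 1 and 2, the result is unbiased and black-box, with errors at most $\alpha$ and $\eta$ and risk at most $r_-$. Run it with probability $w=1-\beta+\eta$, and otherwise sample from $P$. The mixture is unbiased and has risk at most $wr_-=r$. Its detection probability is at least $w(1-\eta)\ge1-\beta$. It uses at most $2nL+n$ model samples, and $h\le\ln(D/\alpha)+3\ln(1/\eta)+C$.

**Lower bound.** Take any $r_+$-separated set, of size $D$, and let $m=\lfloor\eta/\alpha\rfloor\ge\eta/(2\alpha)$. Let $P$ be uniform on $mD$ responses, with $m$ responses for each outcome in the set. Consider any watermark for this task with errors at most $\alpha$ and $\beta$.

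Let $\mu$ and $\mu_k$ be the outcome distributions under $P$ and $P_k$. Let $A_k$ be the set of outcomes that have a response flagged under $k$. A union bound gives $\mathbb E_k\mu(A_k)\le m\alpha\le\eta$. A flagged output has its outcome in $A_k$, so $\mathbb E_k\mu_k(A_k)\ge1-\beta$. Hence
$$\mathbb E_k\mathrm{TV}(\mu_k,\mu)\ge1-\beta-\eta>0.$$
In particular, $\mu_k\ne\mu$ with positive probability. Separation then gives
$$\mathbb E_k\|P_k-P\|_{\mathcal U}>r_+(1-\beta-\eta)=r.$$
So no watermark meets the requirements on this task, whose min-entropy is $\ln(mD)\ge\ln(D/\alpha)-\ln(2/\eta)$. Taking the supremum over separated sets completes the proof. ∎

### B.4 Proof of Theorem 4

The vectors $f(x)$ span $\mathbb R^{D-1}$ and have mean zero under $p$. Thus $\max_x\langle\theta,f(x)\rangle\ge c|\theta|$ for some $c>0$. It follows that $e^{\Phi_\xi}$ decays exponentially and that $Z(\xi)=\int e^{\Phi_\xi(\theta)}d\theta$ is finite. Since $\Phi_\xi$ is also Lipschitz, the integrations by parts below have no boundary terms. For $D=1$, integration over $\theta$ means evaluation at its single value.

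**Zero risk.** Fix any key. At almost every $\theta$, the function $\Phi_\xi$ is differentiable, and every minimizer $X$ satisfies $\nabla\Phi_\xi(\theta)=-f(X)$. Therefore
$$\mathbb E[f(X)\mid\xi]=-\frac1{Z(\xi)}\int\nabla e^{\Phi_\xi(\theta)}\,d\theta=0.$$
Each centered score is a linear function of $f$, so the risk is zero.

**Unbiasedness.** Draw an independent $\zeta\sim\mathrm{Exp}(1)$. Put $y_0=\Phi_\xi(\theta)-\zeta$ and $y=(y_0,\theta)\in\mathbb R^D$. Define a linear map $A$ by
$$(Ay)_x=p_x\big(y_0+\langle\theta,f(x)\rangle\big).$$
Then $\sum_x(Ay)_x=y_0$. Also, $y_0<\Phi_\xi(\theta)$ holds exactly when $\xi-Ay>0$ in every coordinate. Given $\xi$, the density of $y$ is therefore $e^{y_0}\mathbf 1\{\xi-Ay>0\}/Z(\xi)$.

Let $\pi(\xi)=\exp(-\sum_x\xi_x)\mathbf 1\{\xi>0\}$ be the key density. The conditional density above is proportional to $\pi(\xi-Ay)$. So the joint density of $(\xi,y)$ is
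$$\frac{\pi(\xi)\,\pi(\xi-Ay)}{m(\xi)},\qquad m(\xi)=\int\pi(\xi-Ay')\,dy',$$
taken to be zero where the numerator vanishes. Translating $y'$ shows that $m(\xi-Ay)=m(\xi)$.

The linear involution $(\xi,y)\mapsto(\xi-Ay,-y)$ thus preserves both this density and Lebesgue measure. Hence $\xi'=\xi-Ay$ again has independent $\mathrm{Exp}(1)$ coordinates. The output $X$ minimizes $\xi'_x/p_x$, so $X\sim p$.

**The identity.** Since $y_0=\sum_x\xi_x-\sum_x\xi'_x$, it is integrable with mean zero. So $\mathbb E\,\Phi_\xi(\theta)=\mathbb E\zeta=1$. Integrating the divergence of $\theta e^{\Phi_\xi(\theta)}$ gives
$$\mathbb E[\langle\theta,f(X)\rangle\mid\xi]=-\mathbb E[\langle\theta,\nabla\Phi_\xi(\theta)\rangle\mid\xi]=D-1.$$
Because $\xi_X/p_X=\Phi_\xi(\theta)+\langle\theta,f(X)\rangle$, its expectation is $D$. Because $X\sim p$, this expectation also equals $\sum_x\tau_x$.

**Monotonicity.** The function $\Phi_\xi(\theta)$ is jointly concave in $(\xi,\theta)$, so $\ln Z$ is concave by Prékopa's theorem. When the numbers $\xi_x/p_x$ are distinct, the minimizer is unique for almost every $\theta$. Dominated convergence then gives
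$$\frac{\partial\ln Z}{\partial\xi_x}=\frac{\Pr[X=x\mid\xi]}{p_x}.$$
By concavity, this is nonincreasing in $\xi_x$. For each fixed value of $\xi_x$, distinctness holds almost surely. Averaging over the other coordinates shows that
$$\text{given }X=x,\ \ \xi_x\text{ has density }e^{-t}w_x(t)\text{ with }w_x\text{ nonincreasing}. \tag{9}$$
This law is stochastically smaller than $\mathrm{Exp}(1)$, so $\tau_x\le1$. ∎

### B.5 Proof of Theorem 5

**(a)** Let $v_x=\Pr[\xi_x>a\mid X=x]$. By (9), $v_x\le e^{-a}=1-\gamma$, and the conditional density $g$ of $\xi_x$ is nonincreasing.

The function $\psi(t)=t/(2a)-\mathbf 1\{t>a\}$ is positive on $(0,a)$, negative on $(a,2a)$, and nonnegative afterwards. Its integral over $(0,2a)$ is zero. Hence
$$\frac{\tau_x}{2a}-v_x=\int_0^\infty\psi g\ \ge\ g(a)\int_0^{2a}\psi=0.$$
By (4), $\sum_xv_x\le(d+1)/(2a)$. Using the vector $v/(1-\gamma)$ in the definition of $\mathrm{Top}_p$ gives the first inequality. The second follows from concavity and $a\ge\gamma$.

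**(b)** Let $m=\lfloor1/(2\gamma)\rfloor$. Split the $dm$ most likely outputs, or all outputs if there are fewer, into $d$ sets $C_j$ of size at most $m$. Use their indicators as the scores. Zero risk means that every key gives $C_j$ probability $p(C_j)$.

With probability at least $1-m\gamma\ge1/2$, the key flags no member of $C_j$. The type II error is therefore at least
$$\tfrac12\sum_jp(C_j)=\tfrac12\mathrm{Top}_p(dm).$$
Finally, $dm\ge d/(4\gamma)\ge\frac14\cdot\frac{d+1}{2\gamma}$, and concavity gives the last inequality. ∎

### B.6 Proof of Corollary 1

Fix the key, so that the token key at each step is a function of the prefix. For a score $u$, let $M_t=\mathbb E_P[u\mid x^{1:t}]$. By Theorem 4, $\mathbb E_{P_k}[M_t\mid x^{1:t-1}]=M_{t-1}$. Hence $\mathbb E_{P_k}u=M_0=\mathbb E_Pu$.

With independent token keys, Theorem 4 shows that $x^t$ has law $p^t$ given all earlier tokens and keys. So the response has law $P$.

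Since $1/\ln2<1.5$, Theorem 5(a) shows that the conditional probability $q_t$ of a green token is at least $(1+G_t)/2$. On the event in the corollary,
$$|S|_G-\sum_tq_t\le-\tfrac12\big(TG^*-\tilde z\sqrt T\big).$$
The Azuma–Hoeffding inequality gives the stated bound. ∎

### B.7 Calculations for Table 2

**Thresholds.** Take $N\ge2$ ordered rewards and $\nu=\mu-\mu'$, with partial sums $c_0=0,c_1,\dots,c_N=0$. Then $\|\nu\|_{\mathcal U}=\max_i|c_i|$, and
$$\mathrm{TV}(\mu,\mu')=\tfrac12\sum_i|c_i-c_{i-1}|\le(N-1)\|\nu\|_{\mathcal U}.$$
Equality holds when $c_1,\dots,c_{N-1}$ have equal magnitudes and alternating signs. So the set is $r$-separated exactly when $(N-1)r<1$.

**$L$ bounded scores.** Choose $m$ disjoint pairs from an $r$-separated set. In each pair, independently assign a random member to $\mu$ and the other to $\mu'$, each with mass $1/m$. Then $\mathrm{TV}(\mu,\mu')=1$. Hoeffding's lemma and the maximal inequality for $2L$ sub-Gaussian variables give $\mathbb E\|\mu-\mu'\|_{\mathcal U}\le\sqrt{2\ln(2L)/m}$. Hence $m<2r^{-2}\ln(2L)$.

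**Events on $s$ positions.** Fix one reference token. These events are spanned by products of at most $s$ indicators $\mathbf 1\{x^t=v\}$, where $v$ is not the reference token. There are at most $(1+T(V-1))^s\le(TV)^s$ such products, including the constant. ∎
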